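# A short proof of consistency for minimum distance deconvolution with unknown normal error variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real random variable is observed with an independent, centered normal error of unknown variance. Schwarz and Van Bellegem (2010) proved that a minimum distance estimator of its distribution and of the error variance is strongly consistent, provided that the true and the fitted distributions each put no mass on some interval of length at least $\eta$ in $[-R,R]$, for fixed $R,\eta>0$. We give a short direct proof of their theorem under the same assumptions. One application of Jensen's inequality replaces both the compactness argument and the appeal to identification.

*Key words:* deconvolution, measurement error, minimum distance estimator, consistency, Jensen's inequality

*MSC:* Primary 62G07, secondary 62G20

## 1. Introduction

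Deconvolution is the problem of recovering the distribution of a random variable $X$ from independent copies of $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$. The classical theory takes the law of $\varepsilon$ as given (Carroll and Hall (1988); Fan (1991)). When this law is unknown, it can be learned from a separate sample of errors (Neumann (1997)) or from repeated measurements (Li and Vuong (1998); Neumann (2007)).

With a single sample and a normal error of unknown variance, the law of $X$ has to be restricted. Matias (2002) and Butucea and Matias (2005) impose conditions on its characteristic function. More recently, Bariletto et al. (2026) have obtained stability inequalities when $X$ has bounded support and the variance lies in a fixed compact range. Kim and Sen (2026) give rates for estimating the largest normal component of a distribution, under support or moment and Fourier conditions.

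Schwarz and Van Bellegem (2010) need no such conditions. They require only that the true and the fitted distributions each have a gap of length at least $\eta$ in a fixed interval $[-R,R]$, and they show that a minimum distance estimator, modeled on that of Neumann (2007), is then consistent. Their proof, the only one we know, first establishes weak convergence of the fitted laws of $Y$. It then extracts convergent subsequences of estimators by means of Helly's theorem, a result of Jain and Orey (1979) and a tightness estimate. Finally it shows that the limits still have a gap and applies an identification theorem.

The present note proves the same theorem without constructing any limit distribution. Of the true and the fitted model, take the one with less noise. Its latent law is close to the other latent law smoothed by the excess noise, so this smoothed law is nearly zero in a gap. Jensen's inequality carries the smallness to higher noise levels. There it conflicts with the positivity of the smoothed law of $Y$, unless the excess noise is small.

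Two elementary steps are shared with the original proof. One is cancelling the smaller normal factor, and the other is the triangle inequality customary for minimum distance estimators (Wolfowitz (1957)). Our use of Jensen's inequality was suggested by the Harnack inequality of Wang (1997). We claim no novelty for Lemma 3.3 itself, only for its use here.

Section 2 fixes the model and, for completeness, proves the identification theorem. Section 3 proves consistency and does not use that theorem. Numbered results of Schwarz and Van Bellegem are cited from their working paper.

## 2. Identification

For $s\ge0$, let $\mathcal N_s$ be the centered normal law with variance $s^2$, where $\mathcal N_0$ is the point mass at zero. Its characteristic function is $\varphi_s(t)=e^{-s^2t^2/2}$. We write $\varphi^P$ for the characteristic function of a law $P$, and $\varphi^X,\varphi^Y$ for those of $X$ and $Y$. The model is

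$$P^Y=P^X*\mathcal N_\sigma,\qquad\text{that is,}\qquad \varphi^Y=\varphi^X\varphi_\sigma, \tag{1}$$

with $P^X$ and $\sigma\ge0$ unknown. Let $\mathcal P_0$ be the set of laws that give mass zero to some Borel set of positive Lebesgue measure. The following is Theorem 2.1 of Schwarz and Van Bellegem.

**Theorem 2.1 (Identification).** *If $P,Q\in\mathcal P_0$, $a,b\ge0$ and $P*\mathcal N_a=Q*\mathcal N_b$, then $P=Q$ and $a=b$.*

*Proof.* Say $a\le b$, and put $\tau=\sqrt{b^2-a^2}$. Dividing characteristic functions by $\varphi_a$ gives $P=Q*\mathcal N_\tau$. If $\tau>0$, then $P$ has an everywhere positive density, so $P\notin\mathcal P_0$. Hence $\tau=0$ and $P=Q$. □

## 3. Estimation

Let $Y_1,Y_2,\dots$ be independent with law $P^Y$. For fixed $R,\eta>0$, let $\mathcal P_R^\eta$ be the set of laws that give mass zero to some open interval of length at least $\eta$ contained in $[-R,R]$. We call such an interval a *gap*. Its position may vary from one law to another.

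### 3.1. Minimum distance estimation

Fix a continuous, strictly positive probability density $h$ and a sequence $\delta_n\to0$. With $\widehat\varphi_n^Y(t)=n^{-1}\sum_{k=1}^ne^{itY_k}$, set

$$\rho_n(P,s)=\int\big|\varphi^P\varphi_s-\widehat\varphi_n^Y\big|\,h .$$

**Definition 3.1.** *A minimum distance estimator on $\mathcal P_R^\eta$ is a random sequence $(\widehat P_n^X,\widehat\sigma_n)$ in $\mathcal P_R^\eta\times[0,\infty)$ such that*

$$\rho_n(\widehat P_n^X,\widehat\sigma_n)\le\inf_{P\in\mathcal P_R^\eta,\ s\ge0}\rho_n(P,s)+\delta_n. \tag{2}$$

We treat the truth and the estimate symmetrically. Name the two pairs $(P^X,\sigma)$ and $(\widehat P_n^X,\widehat\sigma_n)$ as $(P_n,a_n)$ and $(Q_n,b_n)$, in such an order that $a_n\le b_n$. Put

$$\tau_n=\sqrt{b_n^2-a_n^2},\qquad D_n=\big|\varphi^{P_n}-\varphi^{Q_n}\varphi_{\tau_n}\big|\le2 .$$

Let $\widehat\varphi_n^X$ be the characteristic function of $\widehat P_n^X$. Then $|\widehat\varphi_n^X\varphi_{\widehat\sigma_n}-\varphi^Y|=\varphi_{a_n}D_n$. Since $a_n\le\sigma$, this gives

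$$\varphi_\sigma D_n\le\big|\widehat\varphi_n^X\varphi_{\widehat\sigma_n}-\varphi^Y\big|\le D_n. \tag{3}$$

**Lemma 3.2.** *If $P^X\in\mathcal P_R^\eta$, then almost surely $\int wD_n\to0$ for every integrable $w\ge0$.*

*Proof.* By the Glivenko–Cantelli theorem, almost surely $\widehat\varphi_n^Y\to\varphi^Y$ pointwise. On this event $\rho_n(P^X,\sigma)\to0$ by dominated convergence. By (3), the triangle inequality and (2),

$$\int\varphi_\sigma hD_n\le\rho_n(\widehat P_n^X,\widehat\sigma_n)+\rho_n(P^X,\sigma)\le2\rho_n(P^X,\sigma)+\delta_n\to0 .$$

For every $K>0$ we have $wD_n\le K\varphi_\sigma hD_n+2(w-K\varphi_\sigma h)^+$, and so

$$\limsup_n\int wD_n\le2\int(w-K\varphi_\sigma h)^+ .$$

As $\varphi_\sigma h>0$, the right side tends to zero as $K\to\infty$, again by dominated convergence. □

### 3.2. Consistency

For a function $f$ and a law $\mu$, write $(f*\mu)(x)=\int f(x-y)\,\mu(dy)$. The next lemma says that a density which is small at a point after some normal smoothing stays small there after more.

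**Lemma 3.3.** *Let $f$ be a probability density, $0<\tau\le T$, $T\ge1$ and $\theta=\tau^2/T^2$. Then $f*\mathcal N_T\le(f*\mathcal N_\tau)^\theta$ everywhere.*

*Proof.* Since $\theta\le1$ and $\sqrt{2\pi}\,T\ge1$, we have $\sqrt{2\pi}\,T\ge(\sqrt{2\pi}\,T)^\theta\ge(\sqrt{2\pi}\,\tau)^\theta$. Therefore

$$\frac{e^{-y^2/(2T^2)}}{\sqrt{2\pi}\,T}\le\bigg(\frac{e^{-y^2/(2\tau^2)}}{\sqrt{2\pi}\,\tau}\bigg)^{\theta}.$$

Integrate against the probability measure $f(x-y)\,dy$ and apply Jensen's inequality to the concave map $u\mapsto u^\theta$. □

We can now prove Theorem 3.5 of Schwarz and Van Bellegem. They state the conclusion in terms of the Lévy distance, which metrizes weak convergence.

**Theorem 3.4 (Consistency).** *Let $R,\eta>0$, and assume model (1) with $P^X\in\mathcal P_R^\eta$. Then every minimum distance estimator on $\mathcal P_R^\eta$ satisfies, almost surely, $\widehat\sigma_n\to\sigma$ and $\widehat P_n^X\to P^X$ weakly.*

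*Proof.* Fix an outcome for which the conclusion of Lemma 3.2 holds. If $g$ is smooth with compact support, then $\widetilde g(t)=(2\pi)^{-1}\int e^{itx}g(x)\,dx$ is integrable, so

$$d_n(g):=\int|\widetilde g|\,D_n\to0 .$$

Moreover, Fourier inversion gives, for any laws $\mu$ and $\nu$,

$$\sup_x\big|(g*\mu)(x)-(g*\nu)(x)\big|\le\int|\widetilde g|\,|\varphi^\mu-\varphi^\nu| . \tag{4}$$

*The variance.* Take for $g$ a smooth probability density supported in $(-\eta/2,\eta/2)$, and write $d_n=d_n(g)$. The function $g*P^Y*\mathcal N_1$ is continuous and positive, so it has a minimum $c>0$ on $[-R,R]$.

Let $x_n\in[-R,R]$ be the midpoint of a gap of $P_n$. Then $(g*P_n)(x_n)=0$, and (4) yields

$$(g*Q_n*\mathcal N_{\tau_n})(x_n)\le d_n .$$

Put $T_n=\sqrt{b_n^2+1}$. The function $\varphi^{Q_n}\varphi_{b_n}$ is either $\varphi^Y$ or $\widehat\varphi_n^X\varphi_{\widehat\sigma_n}$. In both cases (3) gives $|\varphi^{Q_n}\varphi_{T_n}-\varphi^Y\varphi_1|\le D_n$, and (4) yields

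$$(g*Q_n*\mathcal N_{T_n})(x_n)\ge c-d_n .$$

Whenever $\tau_n>0$, Lemma 3.3 with $f=g*Q_n$ joins these two bounds into

$$c-d_n\le d_n^{\,\theta_n},\qquad\text{where}\quad\theta_n=\frac{\tau_n^2}{T_n^2}\ge\frac{\tau_n^2}{\tau_n^2+\sigma^2+1}. \tag{5}$$

Since $d_n\to0$ and $c>0$, this forces $\theta_n\to0$. Hence $|\widehat\sigma_n^2-\sigma^2|=\tau_n^2\to0$.

*The distribution.* We have $|\widehat\varphi_n^X-\varphi^X|=|\varphi^{P_n}-\varphi^{Q_n}|\le D_n+(1-\varphi_{\tau_n})$. For every smooth, compactly supported $g$, (4) and dominated convergence now give

$$\big|(g*\widehat P_n^X)(0)-(g*P^X)(0)\big|\le d_n(g)+\int|\widetilde g|\,(1-\varphi_{\tau_n})\to0 .$$

Replacing $g$ by its reflection, we get $\int g\,d\widehat P_n^X\to\int g\,dP^X$ for all such $g$. This is weak convergence, because $P^X$ is a probability measure. Indeed, approximating the indicators of $(-\infty,x)$ and $(x,\infty)$ from below shows that the distribution functions converge at every $x$ that is not an atom of $P^X$. □

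**Remark 3.5.** The two parameters of the class have separate roles. The length $\eta$ lets a single function $g$ fit into every gap, and the bound $R$ keeps $c$ positive. No prior bound on $\widehat\sigma_n$ is needed, since (5) excludes large and small values alike. The extra smoothing by $\mathcal N_1$ removes the constants from (5) and lets the proof cover $\sigma=0$ as well.

## 4. Conclusion

We have derived the consistency theorem of Schwarz and Van Bellegem from the single inequality (5). Besides Jensen's inequality, the proof uses the Glivenko–Cantelli theorem, dominated convergence and Fourier inversion for smooth test functions. It needs no selection theorem, no tightness estimate and no closure property of $\mathcal P_R^\eta$.

The argument is also explicit. Whenever $0<d_n\le c/2$, taking logarithms in (5) gives

$$\frac{|\widehat\sigma_n^2-\sigma^2|}{1+\max(\widehat\sigma_n^2,\sigma^2)}\le\frac{\log(2/c)}{\log(1/d_n)} .$$

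The speed at which $d_n$ vanishes depends on $g$, $h$ and $\delta_n$, and we do not pursue rates of convergence here.
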